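# Adapting to the Local Complexity of Stochastic Convex Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy subgradients a single algorithm needs to minimize an individual convex function in $d$ dimensions. Suppose that the $s$-optimal points lie in a ball of radius $R$ and within distance $r$ of an unknown $k$-dimensional affine subspace. We give an algorithm that reaches accuracy $s$ with $\sigma^2k(R^2+dr^2)/s^2$ queries, up to logarithmic factors, where $\sigma^2$ is the noise variance per coordinate. It is not told $k$, $R$, $r$ or $s$, and it needs no smoothness or growth condition. We prove a matching lower bound when $d\gtrsim k^3\log d$ and $R\gtrsim kr$. It follows that the computational modulus of continuity can be attained at a cost given by the dimension of the function's flat set rather than the ambient dimension. It also follows that full adaptation is impossible: matching the minimax risk over a neighborhood of the function can require nearly $d^{1/3}$ times as many queries.

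## 1. Introduction

The oracle complexity theory of Nemirovski and Yudin (1983) assigns one level of difficulty to a whole class of convex functions. Following Cai and Low (2015), Zhu, Chatterjee, Duchi and Lafferty (2016) proposed a benchmark for each function separately. They related it to a modulus of continuity $\omega_f(\sigma/\sqrt T)$, which measures the set where the subgradient is too small to detect with $T$ queries. In one dimension they attained the benchmark by binary search, up to logarithmic factors. They left open how the complexity, and the possibility of adapting to it, depend on the dimension.

In $d$ dimensions the noise has norm about $\sigma\sqrt d$, and the standard guarantees for general convex functions require $d$ times more queries than the modulus suggests. This is unavoidable if the function is equally flat in all directions. Often, however, the nearly optimal points form a thin valley, for instance because a penalty or a constraint is active at the solution. An algorithm that knew the valley could ignore most of the noise.

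The difficulty is to find the valley. If its slope is $\epsilon$, then $\sigma^2/\epsilon^2$ queries suffice to tell which way is downhill along a known direction. Yet the average of that many gradients has correlation only $1/\sqrt d$ with the direction itself.

In this paper we determine what it costs not to know the valley. Let $r_k(s)$ be the smallest distance within which a $k$-dimensional affine subspace approximates all the $s$-optimal points of $f$. We show that one algorithm reaches accuracy $s$, for every $f$, with a number of queries that is within logarithmic factors of

$$
N_f(s)=\min_{0\le k\le d}\ \frac{\sigma^2(k+1)\big(r_0(s)^2+d\,r_k(s)^2\big)}{s^2}. \tag{1.1}
$$

The term $k=0$ is the usual bound for stochastic gradient descent. The minimum can be smaller by a factor of order $d$. We also show that, for thin valleys in high dimension, no algorithm improves on (1.1), even if it is told the function up to a rotation.

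Section 2 states this result and its consequences for local minimax complexity. Section 3 presents the algorithm, which amplifies the weak correlation by repeatedly doubling its displacement and letting the walls of the valley push it back. Section 4 discusses earlier work and open questions. The proofs are in the appendix.

## 2. Local complexity in high dimensions

Let $\mathcal F$ be the class of convex $\sigma$-Lipschitz functions on $\mathbb R^d$ that have a minimizer $x^*$ with $\|x^*\|\le D$. A query at any $x\in\mathbb R^d$ returns $f'(x)+\xi$. Here $f'$ is a fixed selection of subgradients, which is part of the instance, and $\xi\sim N(0,\sigma^2I_d)$ is drawn afresh. We write $\mathcal A_T$ for the randomized algorithms that make at most $T$ queries. The letters $c$ and $C$ denote positive universal constants.

Our upper bound uses only that $\mathbb E\,e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, conditionally on the past. It therefore covers any Lipschitz constant $L$ if $\sigma$ is replaced by $\max\{\sigma,L\}$. A convex constraint set $\mathcal C$ can be included by adding $2L\operatorname{dist}(x,\mathcal C)$ to $f$.

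Put $\Delta(x)=f(x)-\min f$ and $K_s=\{x:\Delta(x)\le s\}$. The $k$th Kolmogorov width of a set $K$ is

$$
\operatorname{wd}_k(K)=\inf_V\ \sup_{x\in K}\operatorname{dist}(x,V),
$$

where $V$ ranges over affine subspaces of dimension $k$. The *local widths* of $f$ are $r_k(s)=\operatorname{wd}_k(K_s)$. Thus $r_0(s)$ is the radius of $K_s$.

For $S\ge s$, convexity gives $K_S-x^*\subset(S/s)(K_s-x^*)$. Hence

$$
r_k(S)/S\le r_k(s)/s. \tag{2.1}
$$

Since $K_s$ contains a ball of radius $s/\sigma$, we also have $r_k(s)\ge s/\sigma$ for $k<d$.

### 2.1 The complexity is governed by the widths

**Theorem 2.1.**

*(i) Let $\delta\in(0,1)$ and $\Lambda=\log(8dT/\delta)$. There is an algorithm in $\mathcal A_T$, depending only on $d,T,\sigma,D$ and $\delta$, whose output $\hat x$ has the following property. For every $f\in\mathcal F$ and every $s\ge\delta\sigma D$,*

$$
T\ge C\Lambda^6N_f(s)\quad\text{implies}\quad \mathbb P_f\big(\Delta(\hat x)\le s\big)\ge1-\delta .
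$$

*(ii) Let $k\ge1$, $d\ge Ck^3\log(2d)$, $r\ge6s/\sigma$ and $25kr\le R\le D$. Suppose that*

$$
T\le c\,\frac{\sigma^2k\,(R^2+dr^2)}{s^2}.
$$

*Then for every algorithm in $\mathcal A_T$ there is an $f\in\mathcal F$ with $r_0(s)\le R$ and $r_k(s)\le r$ such that $\mathbb P_f(\Delta(\hat x)>s)\ge1/3$.*

**Remark 2.2.** If the ball and the subspace were known, projected stochastic gradient descent with two step sizes would need only $O(\sigma^2(kR^2+dr^2)/s^2)$ queries. Not knowing them leaves the first term unchanged and multiplies the second by $k$.

**Example 2.3.** Let $P$ be an unknown orthogonal projection of rank $k\ge1$. Suppose that near the minimizer

$$
\Delta(x^*+z)=\|Pz\|^p+\|z-Pz\|^q,\qquad p>q\ge1 .
$$

For small $s$ we have $r_0(s)\le\sqrt2\,s^{1/p}$ and $r_k(s)\le s^{1/q}$. For large $T$, the distance from $\hat x$ to $x^*$ is therefore $O\big((k\sigma^2/T)^{1/(2p-2)}\big)$, up to logarithmic factors. Only the flattest directions are counted.

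**Example 2.4.** Suppose that on $K_s$

$$
\Delta(x)\ge\max\{\mu\|x-x^*\|^2,\ \rho\operatorname{dist}(x,V)\},\qquad \dim V=k\ge1 .
$$

This holds near the solution when $f$ grows quadratically and is sharp across a $k$-dimensional $C^2$ manifold, with $V$ the tangent space. Then

$$
N_f(s)\le(k+1)\sigma^2\Big(\frac1{\mu s}+\frac d{\rho^2}\Big).
$$

Up to logarithmic factors, the algorithm has the $k$-dimensional rate $k\sigma^2/(\mu T)$ after an initial $kd\sigma^2/\rho^2$ queries. It needs no description of the manifold and no smoothness along it.

### 2.2 The modulus and the price of adaptation

Let $\kappa(f,g)=\sup_x\|f'(x)-g'(x)\|$. The modulus $\omega_f(\epsilon)$ of Zhu et al. (2016) is the supremum of the distance between $\arg\min f$ and $\arg\min g$, over Lipschitz convex $g$ that have a minimizer and satisfy $\kappa(f,g)\le\epsilon$. They show that a constant multiple of $\omega_f(\sigma/\sqrt T)$ is a lower bound on the two-point local minimax risk.

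The *flat set* $F(\epsilon)$ consists of the points where $f$ has a subgradient of norm less than $\epsilon$. We define the *local dimension* of $f$ by

$$
k_f(\epsilon)=\min\Big\{k:\ \operatorname{wd}_k\big(F(\epsilon\sqrt d)\big)\le\omega_f(\epsilon)/\sqrt d\Big\}.
$$

It is at most the affine dimension of $F(\epsilon\sqrt d)$.

**Corollary 2.5.** *Let $f\in\mathcal F$ have a unique minimizer, and let $\epsilon>0$. If $T\ge C\Lambda^6(k_f(\epsilon)+1)\sigma^2/\epsilon^2$, then with probability at least $1-\delta$ the algorithm of Theorem 2.1 satisfies*

$$
\|\hat x-x^*\|\le2\,\omega_f(\epsilon)+\delta\sigma D/\epsilon .
$$

The last term can be made polynomially small at logarithmic cost. So when the local dimension is bounded, the modulus is attained in every ambient dimension with only logarithmically more queries.

A two-point benchmark cannot reflect the cost of estimating $k$ parameters, and one might hope that a richer benchmark would absorb the factor $k$. Consider the minimax risk over a whole neighborhood,

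$$
\mathcal R_T(f)=\inf_{A\in\mathcal A_T}\ \sup_{g:\ \kappa(f,g)\le\sigma\sqrt{d/T}}\ \mathbb E_g\big[g(\hat x_A)-\inf g\big],
$$

where $g$ is convex. The radius is the accuracy to which $T$ queries can estimate even one gradient. The factor $k$ persists against this benchmark.

**Corollary 2.6.** *Let $D=1$, $k\ge1$, $d\ge Ck^3\log(2d)$ and $T\ge144d$. There is a function $f\in\mathcal F$ with the following properties.*

1. *Every rotation $\tilde f$ of $f$ has $\mathcal R_T(\tilde f)\le2\sigma\sqrt{k/T}$.*
2. *Every algorithm making at most $ckT$ queries has expected excess value at least $\frac{\sigma}{12k}\sqrt{d/T}$ on some rotation of $f$.*
3. *$N_f(\sigma\sqrt{k/T})\le CkT$.*

The errors in the first two statements differ by a factor of order $\sqrt{d/k^3}$. Taking $k$ as large as allowed shows that an algorithm matching $\mathcal R_T(f)$ for every $f$ needs at least $c\,T(d/\log d)^{1/3}$ queries. The third statement shows that, up to logarithmic factors, $kT$ queries suffice to reach the error in the first.

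## 3. An adaptive optimization algorithm

The algorithm works in stages. A stage starts from a point $y$ with $\Delta(y)\le S$ and aims to halve this bound. It maintains a subspace $U$ of directions found so far and runs the center of gravity method in $U$.

That method needs cuts that lie in $U$ and are valid for the true minimizer, which need not lie in $y+U$. Projecting a gradient onto $U$ does not give such a cut. We instead form a positive combination of observed gradients whose components outside $U$, noise included, cancel.

To do so, we run stochastic gradient descent in $U^\perp$. The sum of the transverse gradients is proportional to the displacement. If the displacement is short, we double it, run again, and give the new gradients half the weight. The transverse components then telescope. If a run fails to come back near $U$, it has found a long direction of the sublevel set, and we add that direction to $U$. A volume argument shows that this happens only about $k$ times.

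A stage takes as input $y$, $S$, a guess $m$ for the dimension, and a run length $t$. With $C_0$ a large universal constant, set

$$
\nu=\frac S{100},\qquad R=\frac{\nu}{C_0\sigma}\sqrt{\frac t\Lambda},\qquad \ell=\frac{18R}{\sqrt d},\qquad \eta=\frac1{\nu t},\qquad h=\frac{4\ell^2}{\nu t},
$$

$$
J=\lceil\log_2d\rceil,\qquad n=\lceil3m\Lambda\rceil,\qquad M=\lceil3n\Lambda\rceil .
$$

Let $Q$ denote the orthogonal projection onto the current $U^\perp$.

> **Algorithm 3.1. A run,** given $z\in U$ and $w\in U^\perp$.
>
> 1. Set $\lambda_1=0$ and $w_1=w$. For $i=1,\dots,2t$, query $x_i=y+\lambda_iz+w_i$, observe $G_i$, and set
> $$\lambda_{i+1}=\operatorname{Proj}_{[0,1]}\big(\lambda_i-\eta\langle G_i,z\rangle\big),\qquad w_{i+1}=w_i-hQG_i .$$
> 2. If $\|w_{\tau+1}\|\le\ell$ for some $\tau\in\{t,\dots,2t-1\}$, take the first such $\tau$. The run *returns* the sum $\Gamma=\sum_{i\le\tau}G_i$ and the endpoint $w_{\tau+1}$.
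> 3. Otherwise draw $i$ uniformly from $\{t+1,\dots,2t\}$. The run *escapes* with the vector $v=x_i-y$.

The scalar $\lambda_i$ keeps the queries at low function values on average, even when $y+z$ is a poor point.

> **Algorithm 3.2. A stage.**
>
> Start with $U=\{0\}$, and let $\mathcal K\subset\mathbb R^n$ be the ball of radius $2R$ about the origin. Repeat steps 1–3 until there have been $n$ escapes or $M$ cuts.
>
> 1. Let $a_1,\dots,a_p$ be the current orthonormal basis of $U$, and let $\theta$ be the centroid of $\mathcal K$. Set $z=\sum_{i\le p}\theta_ia_i$ and $w^{(0)}=0$.
> 2. For $j=0,\dots,J$, perform a run from $(z,w^{(j)})$. If it escapes with $v$, append $Qv/\|Qv\|$ to the basis and begin the next repetition. Otherwise call its sum $\Gamma_j$, and let $w^{(j+1)}$ be twice its endpoint.
> 3. Put $g=\sum_{j=0}^J2^{-j}\Gamma_j$. Cut $\mathcal K$ by intersecting it with
> $$\Big\{\theta':\ \sum_{i\le p}\langle g,a_i\rangle(\theta_i-\theta_i')\ge0\Big\}.$$
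> Record as a candidate the average $\bar x$ of the first $t$ queries of run $j=0$.
>
> Finally, for each candidate with $\|\bar x-y\|\le800R$, estimate $f(\bar x)-f(y)$ by averaging $\langle G,\bar x-y\rangle$ over queries at $y+(i/t)(\bar x-y)$, $i=1,\dots,t$. If some estimate is at most $-\nu$, output the candidate with the smallest estimate. Otherwise output $y$.

**Proposition 3.1.** *A stage makes at most $C_1m\Lambda^3t$ queries, where $C_1$ is universal. Suppose that this number is at most $T$. Then with probability at least $1-\delta/T$, the output $y^+$ satisfies both of the following.*

*(a) $f(y^+)\le f(y)$.*

*(b) $\Delta(y^+)\le S/2$, provided that for some $k\le m$,*

$$
\Delta(y)\le S,\qquad r_0(S)\le R/2,\qquad r_k(S)\le R/(2\sqrt d). \tag{3.1}
$$

By (a), a wrong guess does no harm, so the complete algorithm tries every guess. It starts at $y=0$. For each power of two $m<2d$ it sets

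$$
t=\big\lfloor T/(4C_1m\Lambda^5)\big\rfloor ,
$$

and skips $m$ if $t=0$. Otherwise it performs stages with $S=2^{-i}\sigma D$ for $i=0,\dots,\lceil\log_2(1/\delta)\rceil$. Every stage starts from the output of the previous one, and $\hat x$ is the last output.

## 4. Related work and future directions

Restarted gradient methods adapt to an unknown growth exponent in any dimension (Juditsky and Nesterov, 2014; Ramdas and Singh, 2013; Asi, Levy and Duchi, 2021). Their bounds involve the squared norm of the stochastic gradient, which is of order $d\sigma^2$ here. Marsden, O'Carroll, Sidford and Zhang (2025) analyze cutting planes under isotropic noise. They observe that a cut need only be accurate in the direction of the minimizer, an observation we also use. The noise term of their bound is the term $k=0$ of (1.1). Preconditioners built from outer products of gradients (Duchi, Hazan and Singer, 2011) help when the observations have low rank, whereas ours are dominated by isotropic noise.

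Sharper results are known under regularity conditions. Averaged stochastic gradient descent is asymptotically efficient at a smooth, strongly convex minimum (Polyak and Juditsky, 1992). Duchi and Ruan (2021) and Davis, Drusvyatskiy and Jiang (2024) extend the asymptotic theory to constraints and active manifolds. Jiang and Pananjady (2026) prove finite-sample instance optimality for smooth, strongly convex problems with Lipschitz Hessians, using variance reduction. Carmon and Hinder (2024) study the price of not knowing scalar problem parameters. Theorem 2.1 treats nonsmooth functions at finite $T$, where the unknown is the orientation of the sublevel sets.

Our proofs adapt several known ideas. The doubling step is a form of iterative refinement. The count of escapes follows the determinant argument that compares greedy bases with Kolmogorov widths (DeVore, Petrova and Wojtaszczyk, 2013). The lower bound $\sigma^2kR^2/s^2$ is of a standard type (Agarwal et al., 2012). The other lower bound uses the chain of Nemirovski (1994), masked by a wall as in Bubeck et al. (2019) and Marsden, Sharan, Sidford and Valiant (2022). Those works limit parallel depth or memory. Our wall is designed to limit the information that leaks through noisy gradients.

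Several questions remain. We have not determined the complexity when $k$ exceeds $R/r$ or $d^{1/3}$, and (1.1) need not be sharp when the widths decay slowly. The optimality we prove is over the functions with given widths, and special members such as quadratics can be easier. It would also be useful to reduce the logarithmic factors, to weaken the dependence on the Lipschitz constant, and to keep all queries inside a constraint set.

## Appendix A. Proof of Theorem 2.1

### A.1 Lower bound

It suffices to treat the two terms separately.

#### The term $\sigma^2kR^2/s^2$

Put $a=R/(2\sqrt k)$, $\epsilon=8s/(ka)$ and $\mathcal B=[-a,a]^k\times\{0\}$. For $\theta\in\{\pm1\}^k$ let

$$
f_\theta(x)=\epsilon\sum_{i\le k}\theta_ix_i+\frac\sigma2\operatorname{dist}(x,\mathcal B),
$$

with a common choice of subgradient for the last term.

Since $\epsilon\sqrt k=16s/R\le\sigma/4$, projecting $x$ onto $\mathcal B$ decreases $f_\theta$ by at least $(\sigma/4)\operatorname{dist}(x,\mathcal B)$. Hence $f_\theta\in\mathcal F$, $r_k(s)\le4s/\sigma\le r$ and $r_0(s)\le R/2+r\le R$. Also $\Delta(\hat x)\ge8sZ$, where $Z$ is the fraction of indices $i\le k$ with $\theta_i\hat x_i\ge0$.

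Flipping one sign changes the law of the observations by Kullback–Leibler divergence at most $2T\epsilon^2/\sigma^2$. Suppose that $T\le\sigma^2/(64\epsilon^2)$. By Pinsker's inequality the total variation distance is at most $1/8$. For uniform $\theta$ this gives $\mathbb EZ\ge7/16$, and so $\mathbb P(Z>1/8)\ge5/14>1/3$.

#### The term $\sigma^2kdr^2/s^2$

Scaling $x$ and $f$ by a common factor leaves the oracle unchanged, so we may assume that $20kr=1$. Put

$$
b=10s,\qquad \rho=4kb=\frac{2s}r,\qquad \gamma=\frac1{4\sqrt k},\qquad \beta=\frac b{32\sqrt k},\qquad \alpha=\frac\beta\rho=\frac1{128k^{3/2}} .
$$

Note that $b\sqrt k=\rho\gamma$ and $3\rho\le\sigma$.

Let $u_1,\dots,u_k$ be orthonormal, and from now on write $x_i=\langle x,u_i\rangle$. Let $Q_j$ be the projection orthogonal to $u_1,\dots,u_j$. Define a wall and a chain by

$$
W_j(x)=\max\{\langle g,x\rangle:\ \|g\|\le\rho,\ g_i\le\beta\text{ for }i\le j\},
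$$

$$
\Psi_j(x)=b\max_{i\le j}\Big(1-\sqrt k\,x_i-\frac i{2k}\Big).
$$

Let $H(0)=0$ and $H'(\zeta)=\min\{1,8\zeta_+/b\}$. Then $H\ge0$ and $H(\zeta)\ge\zeta_+-b/16$. Set

$$
f_j=2W_j+H(\Psi_j-W_j)+\rho(\|\cdot\|-1)_+ .
$$

The map $(w,\psi)\mapsto w+H(\psi-w)$ is convex and nondecreasing in each argument, so $f_j$ is convex. The hard function is $f=f_k$.

Let $W_j'(x)$ be the maximizer of least norm in the definition of $W_j(x)$. Let $\Psi_j'(x)=-\rho\gamma u_i$, where $i$ is the first maximizing index. With $p_j=H'(\Psi_j-W_j)\in[0,1]$, we select the subgradient

$$
f_j'=(2-p_j)W_j'+p_j\Psi_j'+\rho\,\mathbf 1\{\|x\|>1\}\frac x{\|x\|}. \tag{A.1}
$$

Its norm is at most $3\rho\le\sigma$.

**Lemma A.1.** *We have $\min f\le b/16$, and $K_s$ lies in the ball of radius $5/4$ about the origin. With $\pi x=\sum_{i\le k}(x_i)_+u_i$,*

$$
f(x)\ge f(\pi x)+\tfrac\rho2\|x-\pi x\|. \tag{A.2}
$$

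*Consequently $f\in\mathcal F$, $r_0(s)\le25kr\le R$ and $r_k(s)\le2s/\rho=r$.*

*Proof.* At $k^{-1/2}\sum_iu_i$ we have $\Psi_k<0\le W_k\le b/32$, so $f\le b/16$ there. All three terms of $f$ are nonnegative. Hence $\rho(\|x\|-1)\le b$ on $K_s$, which gives $\|x\|\le5/4$.

For $x\ne\pi x$, the vector

$$
g=\beta\sum_{i:\,x_i>0}u_i+\frac\rho2\,\frac{x-\pi x}{\|x-\pi x\|}
$$

is feasible for $W_k$. Since $W_k(\pi x)\le\beta\sum_i(x_i)_+$, it shows that $W_k(x)\ge W_k(\pi x)+\frac\rho2\|x-\pi x\|$. Neither $\Psi_k$ nor the norm increases under $\pi$, and (A.2) follows. ∎

The chain is visible only where the wall is low. We have $W_j(x)\ge\rho\|Q_jx\|$, and $W_j(x)\ge\rho(-x_i)_+$ for $i\le j$. The second inequality gives $\Psi_j\le b+\gamma W_j$. Therefore

$$
W_j(x)\ge2b\quad\text{implies}\quad p_j(x)=0. \tag{A.3}
$$

Call $x$ *$j$-weak* if $|x_j|\le\gamma\|Q_{j-1}x\|$. Call it *$j$-generic* if $|x_i|\le\alpha\|Q_jx\|$ for all $j<i\le k$. A $j$-weak point has $|x_j|\le2\gamma\|Q_jx\|$. So for a $j$-weak point,

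$$
W_j(x)<2b\quad\text{implies}\quad\|Q_jx\|\le\frac1{2k}\ \text{ and }\ |x_j|\le\frac\gamma k. \tag{A.4}
$$

**Lemma A.2.**

*(a) If $x$ is $j$-weak and $j$-generic, then $f'(x)=f_j'(x)$.*

*(b) There is a vector field $\phi_j$, of norm at most $3\rho$ and depending only on $u_1,\dots,u_{j-1}$, such that $\|f_j'(x)-\phi_j(x)\|\le20\rho\gamma$ at every $j$-weak $x$.*

*(c) If $x$ is $k$-weak, then $\Delta(x)>s$.*

*Proof.* We first describe $W_j'$. Let $\operatorname{clip}_j$ replace each of the first $j$ coordinates by its minimum with $\beta$. For $\theta>0$, the vector $\operatorname{clip}_j(\theta x)$ uniquely maximizes $\langle g,x\rangle-\|g\|^2/(2\theta)$ subject to $g_i\le\beta$ for $i\le j$. If $Q_jx\ne0$, it follows that

$$
W_j'(x)=\operatorname{clip}_j(\theta x), \tag{A.5}
$$

with $\theta$ chosen to make the norm equal to $\rho$. If $Q_jx=0$, minimality of the norm gives $Q_jW_j'(x)=0$. In both cases $Q_jW_j'(x)$ is a multiple of $Q_jx$.

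(a) By genericity, the coordinates $i>j$ of $W_j'(x)$ are at most $\rho\alpha=\beta$. So $W_j'(x)$ is feasible for $W_k$, which gives $W_k(x)=W_j(x)$ and $W_k'(x)=W_j'(x)$.

If this common value is at least $2b$, then $p_k=p_j=0$ by (A.3). Otherwise (A.4) gives, for $i>j$,

$$
x_j-x_i\le\frac\gamma k+\frac\alpha{2k}<\frac1{2k^{3/2}} .
$$

The $i$th term of the chain is then smaller than the $j$th. Thus $\Psi_k=\Psi_j$ and $\Psi_k'=\Psi_j'$ at $x$.

(b) Let $\tilde\Psi$ be $\Psi_j$ with $x_j$ replaced by $0$, and let $\tilde p=H'(\tilde\Psi-W_{j-1})$. Define $\phi_j$ as $(2-\tilde p)W_{j-1}'$ plus the last term of (A.1).

Write $g=W_{j-1}'(x)$ and $q=W_j'(x)$. Weakness gives $|g_j|\le\rho\gamma$. We claim that $\|q-g\|\le\sqrt2\rho\gamma$.

If $Q_{j-1}x=0$, then $g_j=0$ and $q=g$. Otherwise $Q_jx\neq0$, and both vectors have the form (A.5). The multiplier for $q$ is at least that for $g$, because clipping one more coordinate cannot increase the norm. Let $\bar q$ and $\bar g$ be these vectors with coordinate $j$ set to zero. Each coordinate of $\bar q$ has the same sign as that of $\bar g$ and at least its magnitude. Hence

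$$
\|\bar q-\bar g\|^2\le\|\bar q\|^2-\|\bar g\|^2=g_j^2-q_j^2 .
$$

In particular $|q_j|\le|g_j|$. Since $q_j$ and $g_j$ have the same sign, $\|q-g\|^2\le2g_j^2$. This proves the claim.

Next we compare $p_j$ with $\tilde p$. The vector $\bar g$ is feasible for $W_j$, so

$$
0\le W_{j-1}(x)-W_j(x)\le\rho\gamma|x_j| .
$$

Also $|\Psi_j-\tilde\Psi|\le\rho\gamma|x_j|$ and $\tilde\Psi\le b+\gamma W_{j-1}$. If $W_j(x)\ge2b$, then $p_j=\tilde p=0$. Otherwise (A.4) gives

$$
|p_j-\tilde p|\le\frac8b\cdot2\rho\gamma\cdot\frac\gamma k=64\gamma^2\le16\gamma .
$$

Altogether $\|f_j'-\phi_j\|\le(2\sqrt2+16+1)\rho\gamma\le20\rho\gamma$.

(c) If $W_k(x)\ge2b$, then $f(x)\ge4b$. Otherwise (A.4) gives $\Psi_k(x)\ge b/4$, and so $f(x)\ge\Psi_k(x)-b/16\ge3b/16$. In both cases $\Delta(x)\ge b/8>s$. ∎

Now draw $(u_1,\dots,u_k)$ uniformly, and set

$$
\tau=\Big\lfloor\frac{\sigma^2d}{3200\rho^2}\Big\rfloor .
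$$

Since $\sigma\ge3\rho$ and $d$ is large, $k\tau\ge c\sigma^2kdr^2/s^2$. Consider any algorithm with $k\tau$ queries, and divide them into $k$ consecutive blocks of length $\tau$.

Let $\mathbb P$ be the joint law of the vectors $u_i$, the algorithm's random seed and the observations. Let $\mathbb Q$ be the corresponding law for a modified oracle. In block $j$, its mean is $f_j'(x)$ if $x$ is $j$-weak and $\phi_j(x)$ otherwise.

We use the standard bound $\Pr(|\langle u,v\rangle|>a\|v\|)\le2e^{-a^2d/4}$ for a uniform unit vector $u$ in dimension at least $d/2$. Fix a query $x$ in block $j$.

Under $\mathbb Q$, the observations through block $j$ involve only $u_1,\dots,u_j$. So $x$ fails to be $j$-generic with probability at most $2ke^{-\alpha^2d/4}$.

To treat weakness, let $\mathbb Q_0$ agree with $\mathbb Q$ before block $j$ and use the mean $\phi_j$ throughout that block. Its observations through block $j$ do not involve $u_j$, so

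$$
\mathbb Q_0(x\text{ is not }j\text{-weak})\le2e^{-\gamma^2d/4}.
$$

For two Gaussian observations whose means differ by $v$, the likelihood ratio has second moment $e^{\|v\|^2/\sigma^2}$. By Lemma A.2(b) and successive conditioning, the laws through the end of block $j$ satisfy

$$
\mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb Q}{d\mathbb Q_0}\Big)^2\le\exp\Big(\frac{400\tau\rho^2\gamma^2}{\sigma^2}\Big)\le e^{\gamma^2d/8}.
$$

By Cauchy–Schwarz, $\mathbb Q(x\text{ is not }j\text{-weak})\le\sqrt2e^{-\gamma^2d/16}$. The same argument applies to the output $\hat x$, with $j=k$.

By Lemma A.2(a), the true and modified means at any one query therefore differ with $\mathbb Q$-probability at most $\varepsilon=4ke^{-\alpha^2d/4}$. They never differ by more than $6\rho$. The chain rule gives

$$
D_{\rm kl}(\mathbb Q\,\|\,\mathbb P)\le k\tau\,\frac{18\rho^2}{\sigma^2}\,\varepsilon\le kd\varepsilon\le\frac1{100},
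$$

where the last step uses $d\ge Ck^3\log(2d)$. By Pinsker's inequality, $\hat x$ is $k$-weak with $\mathbb P$-probability at least $0.9$. Lemma A.2(c) then gives

$$
\mathbb P\big(\Delta(\hat x)>s\big)\ge0.9 . \tag{A.6}
$$

Some fixed choice of $u_1,\dots,u_k$ satisfies the same inequality. ∎

### A.2 Upper bound

There are at most $4\Lambda^2$ stages, and each makes at most $T/(4\Lambda^2)$ queries. So the algorithm is in $\mathcal A_T$. At most $T$ stages are executed, so the conclusions of Proposition 3.1 hold in all of them with probability at least $1-\delta$. We work on this event.

Let $k$ attain the minimum in (1.1), and let $m$ be the least power of two with $m\ge\max\{k,1\}$. Recall that $\sigma r_0(s)/s\ge1$. If $T\ge C\Lambda^6N_f(s)$ with $C$ large enough, the run length for this $m$ satisfies

$$
t\ge(200C_0)^2\Lambda\,\frac{\sigma^2\big(r_0(s)^2+d\,r_k(s)^2\big)}{s^2}.
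$$

By (2.1), the two width conditions in (3.1) then hold for every $S\ge s$.

The value of $f$ never increases from one stage to the next, so $\Delta(y)\le\Delta(0)\le\sigma D$ when this $m$ is reached. By induction, each of its stages with $S>s$ ends with $\Delta\le S/2$. Since $s\ge\delta\sigma D$, we reach $\Delta\le s$. Later stages preserve this bound. ∎

## Appendix B. Proofs of the corollaries

### B.1 Proof of Corollary 2.5

Write $\omega=\omega_f(\epsilon)$, which we may assume finite. Suppose that $u\in\partial f(z)$ and $\|u\|<\epsilon$. Then $z$ is the unique minimizer of

$$
f-\langle u,\cdot\rangle+(\epsilon-\|u\|)\,\|\cdot-z\| ,
$$

a function within $\kappa$-distance $\epsilon$ of $f$. Thus $F(\epsilon)$ lies within distance $\omega$ of $x^*$.

Next fix $x$ and $0<a'<a$. A minimizer $z$ of $f+a'\|\cdot-x\|$ belongs to $F(a)$ and satisfies $a'\|z-x\|\le\Delta(x)$. Letting $a'\uparrow a$ gives

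$$
\operatorname{dist}(x,F(a))\le\Delta(x)/a. \tag{B.1}
$$

Take $s=\epsilon\omega+\delta\sigma D$ and $k=k_f(\epsilon)$. Applying (B.1) with $a=\epsilon$ and with $a=\epsilon\sqrt d$ gives

$$
r_0(s)\le\frac{2s}\epsilon,\qquad r_k(s)\le\frac{2s}{\epsilon\sqrt d}.
$$

Hence $N_f(s)\le8(k+1)\sigma^2/\epsilon^2$. By Theorem 2.1(i) and (B.1), we have $\|\hat x-x^*\|\le\omega+s/\epsilon$ with probability at least $1-\delta$. ∎

### B.2 Proof of Corollary 2.6

Use the second construction of Appendix A.1 with $\rho=4\sigma\sqrt{d/T}$ and $s=\rho/(40k)$. The condition $3\rho\le\sigma$ holds because $T\ge144d$.

Let $\kappa(f,g)\le\rho/4$. Integrating along segments shows that $g-f$ is $(\rho/4)$-Lipschitz. By (A.2), the map $\pi$ does not increase $g$. If $\|x\|>1$, replacing $x$ by $x/\|x\|$ does not increase $W_k$, and it decreases $f$ by at least $\rho(1-\gamma)(\|x\|-1)$. So this does not increase $g$ either. Therefore $g$, and in particular $f$, has a minimizer in the unit ball of $\operatorname{span}(u_1,\dots,u_k)$.

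Averaged projected stochastic gradient descent on this ball has expected excess value at most

$$
\sqrt{\big((13\rho/4)^2+k\sigma^2\big)/T}\le2\sigma\sqrt{k/T}.
$$

This proves the first statement. The second follows from (A.6), since $\tau=\lfloor T/51200\rfloor\ge cT$ and $0.9s\ge\frac\sigma{12k}\sqrt{d/T}$.

For the third, put $s'=\sigma\sqrt{k/T}$, which is at most $s$. Lemma A.1 gives $r_0(s')\le5/4$ and $r_k(s')\le2s'/\rho$. Substituting in (1.1) gives $N_f(s')\le CkT$. ∎

## Appendix C. Proof of Proposition 3.1

A stage has at most $M+n$ repetitions. Each accounts for at most $2t(J+1)+t$ queries, including the estimate for its candidate. This gives the query bound. We repeatedly use the identity

$$
\sigma R\sqrt\Lambda=\nu\sqrt t/C_0 . \tag{C.1}
$$

The constants $C$ below do not depend on $C_0$.

### C.1 Selecting a candidate

The derivative of $f$ along a segment is monotone. So the mean of each estimate differs from $f(\bar x)-f(y)$ by at most $2\sigma\|\bar x-y\|/t$. Its noise is at most $C\sigma R\sqrt{\Lambda/t}$, except with probability $e^{-2\Lambda}$. For large $C_0$, the total error is then at most $\nu$.

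If all estimates are this accurate, then (a) holds. Moreover $\Delta(y^+)\le\Delta(\bar x)+2\nu$ for every candidate that is tested. For (b) we therefore assume (3.1) and show that some tested candidate has $\Delta(\bar x)\le10\nu$.

### C.2 A single run

Every run has $\|z\|\le2R$ and $\|w_1\|\le2\ell$. By (3.1), $\|y-x^*\|\le R$. Write $G_i=f'(x_i)+\xi_i$. Call a run *regular* if, for all $i,\tau\le2t$ and for both $x'=y$ and $x'=x^*$,

$$
|\langle G_i,z\rangle|\le C\sigma R\sqrt\Lambda,\qquad \|G_i\|\le C\sigma\sqrt{d\Lambda},
$$

$$
\Big|\sum_{i\le\tau}\langle\xi_i,x_i-x'\rangle\,\mathbf 1\{\|w_i\|\le41\ell\}\Big|\le C\sigma R\sqrt{t\Lambda}.
$$

When the indicator equals one, $\|x_i-x'\|\le741R$. The sub-Gaussian tail bound and the maximal inequality for sub-Gaussian martingales show that, for suitable $C$, a run is regular except with conditional probability $e^{-2\Lambda}$. For large $C_0$, the last bound in the definition is at most $\nu t$.

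**Lemma C.1.** *In a regular run, $\|w_i\|\le41\ell$ for all $i$, and*

$$
\sum_{i\le2t}\Delta(x_i)\le2.03\,St. \tag{C.2}
$$

*Moreover, for every $\tau\le2t$,*

$$
\Big\langle\sum_{i\le\tau}G_i,\ y+z-x^*\Big\rangle\ge\sum_{i\le\tau}\Delta(x_i)-3\nu t. \tag{C.3}
$$

*Proof.* Expanding squares in the two updates gives, for every $\lambda\in[0,1]$,

$$
\sum_{i\le\tau}(\lambda_i-\lambda)\langle G_i,z\rangle\le\frac1{2\eta}+\frac\eta2\sum_{i\le\tau}\langle G_i,z\rangle^2,
$$

$$
\sum_{i\le\tau}\langle G_i,w_i\rangle+\frac{\|w_{\tau+1}\|^2}{2h}\le\frac{\|w_1\|^2}{2h}+\frac h2\sum_{i\le\tau}\|G_i\|^2 .
$$

By regularity and (C.1), each of the four terms on the right is at most $\nu t/2$ for large $C_0$. Adding the inequalities,

$$
\sum_{i\le\tau}\langle G_i,x_i-y-\lambda z\rangle+\frac{\|w_{\tau+1}\|^2}{2h}\le2\nu t. \tag{C.4}
$$

Suppose that $\|w_i\|\le41\ell$ for all $i\le\tau$. Take $\lambda=0$. Convexity and regularity give

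$$
\sum_{i\le\tau}\Delta(x_i)+\frac{\|w_{\tau+1}\|^2}{2h}\le\tau\Delta(y)+3\nu t\le203\,\nu t .
$$

Hence $\|w_{\tau+1}\|^2\le1624\,\ell^2<(41\ell)^2$. By induction the bound on $w_i$ holds throughout, and $\tau=2t$ gives (C.2).

Convexity and regularity now also give

$$
\sum_{i\le\tau}\langle G_i,x_i-x^*\rangle\ge\sum_{i\le\tau}\Delta(x_i)-\nu t .
$$

Subtracting (C.4) with $\lambda=1$ proves (C.3). ∎

### C.3 The number of escapes

**Lemma C.2.** *The probability that all runs are regular and $n$ of them escape is at most $e^{-\Lambda}$.*

*Proof.* Let $P$ be the orthogonal projection onto the directions of an affine subspace attaining $r_k(S)$. Put $B=d^{-1/2}P+(I-P)$. By (3.1), any two points $x,x'\in K_S$ satisfy $\|B(x-x')\|\le2R/\sqrt d$. By convexity, every $x\in\mathbb R^d$ then satisfies

$$
\|B(x-x^*)\|\le\frac{2R}{\sqrt d}\max\Big\{1,\frac{\Delta(x)}S\Big\}.
$$

Condition on a regular run that escapes. Averaging over its random index and using (C.2),

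$$
\mathbb E\|Bv\|\le\frac{2R}{\sqrt d}\,(2+2.03)\le\frac\ell2 .
$$

Let $v_j$ be the vector from the $j$th escape. Put $Y_j=\|Bv_j\|/\ell$ if that escape occurs in a regular run, and $Y_j=0$ otherwise. Successive conditioning gives $\mathbb E\prod_{j\le n}Y_j\le2^{-n}$.

On the event in the lemma, each $v_j$ is at distance more than $\ell$ from the span of the earlier ones. So $v_1,\dots,v_n$ span a parallelepiped of $n$-dimensional volume more than $\ell^n$. The map $B$ has $k$ singular values equal to $d^{-1/2}$ and the rest equal to one. It therefore multiplies $n$-dimensional volumes by at least $d^{-k/2}$. Hadamard's inequality gives $\prod_{j\le n}Y_j\ge d^{-k/2}$.

By Markov's inequality the event has probability at most $d^{k/2}2^{-n}\le e^{-\Lambda}$. ∎

### C.4 The cuts

A stage contains at most $T$ runs and estimates in total. So with probability at least

$$
1-Te^{-2\Lambda}-e^{-\Lambda}\ge1-\delta/T ,
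$$

all estimates are accurate, all runs are regular, and the stage makes $M$ cuts. We work on this event. By Lemma C.1, every candidate is within $740R$ of $y$ and is therefore tested.

Suppose, for a contradiction, that every candidate has $\Delta(\bar x)>10\nu$. Put $q=x^*-y$, and consider one cut. Apply (C.3) to each of its runs, using $\sum_{i\le t}\Delta(x_i)\ge t\Delta(\bar x)$ in the first run and $\Delta\ge0$ in the others. This gives

$$
\langle g,z-q\rangle\ge t\Delta(\bar x)-6\nu t>4\nu t .
$$

The update rule gives $hQ\Gamma_j=w^{(j)}-\tfrac12w^{(j+1)}$. The weighted sum telescopes:

$$
hQg=-2^{-J-1}w^{(J+1)} .
$$

Hence $|\langle Qg,q\rangle|\le2^{-J}\ell R/h\le\nu t$. Since $Qz=0$, we obtain

$$
\langle g-Qg,\ z-q\rangle>3\nu t. \tag{C.5}
$$

Define $\theta^*\in\mathbb R^n$ by $\theta_i^*=\langle q,a_i\rangle$ for the basis vectors found by the end of the stage, and $\theta_i^*=0$ for the remaining indices. Then $\|\theta^*\|\le R$, and (C.5) reads

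$$
\sum_{i\le p}\langle g,a_i\rangle(\theta_i-\theta_i^*)>3\nu t .
$$

In particular, the cut has a nonzero normal. Regularity gives $\|g\|\le Ct\sigma\sqrt{d\Lambda}$, so (C.1) gives $\|g\|R/\sqrt{dt}\le\nu t$ for large $C_0$. Thus the ball of radius $R/\sqrt{dt}$ about $\theta^*$, which lies in the initial $\mathcal K$, survives every cut.

By the theorem of Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Therefore

$$
(1-1/e)^M\ge\big(2\sqrt{dt}\big)^{-n}\ge e^{-n\Lambda}.
$$

This is false for $M\ge3n\Lambda$. So some candidate has $\Delta(\bar x)\le10\nu$, and $\Delta(y^+)\le12\nu\le S/2$. ∎
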